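# A Short Proof of the Recovery Bound for Dynamic Robust Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the error bound of Wang, Gao and Wang for recovering a drifting low-rank matrix from incomplete and corrupted measurements. We give a short proof based on two observations. First, if the estimated sparse part is kept fixed when the estimator is compared with the truth, the error matrix has low rank and the corruptions enter only through a count. Second, the required lower bound on the sampled norm is homogeneous, so it follows by rounding to a single grid. No peeling, symmetrization, contraction or concentration of suprema is needed. The resulting bound holds for all weights, ranks, sparsity levels and matrix shapes. It contains two terms that are absent from the original statement, and we show by counterexamples that the statement is false without them. Both are absorbed when the number of corruptions is at most of the order of the dimension and the time window is not too long.

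**Keywords:** robust matrix completion; low-rank; temporal correlation; restricted strong convexity; recovery error

## 1 Introduction

Low-Rank Matrix Completion (LRMC) estimates a matrix of small rank from a sample of its entries. In applications such as recommendation and video processing, the matrix changes while it is observed, and some measurements are wrong. One would then like to know how much past measurements help in estimating the current matrix.

The static problem is well understood. Refs. [3, 4] combine an inequality expressing optimality, a lower bound on the sampled norm known as Restricted Strong Convexity (RSC), and a spectral bound on the sampled noise. Ref. [5] treats sparse corruptions by a convex program. For the dynamic problem, Xu and Davenport [2] let one factor follow a Gaussian random walk and analyze weighted least squares. Ref. [6] studies smoothly varying matrices and the resulting trade-off between bias and variance.

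Wang, Gao and Wang [1] add sparse corruptions to the model of [2]. Their argument, the only one we know for this estimator, carries a low-rank plus sparse error through every step. RSC alone takes peeling, Massart's inequality, symmetrization, contraction, McDiarmid's inequality and an estimate for a Rademacher matrix. Further concentration arguments handle the sparse part in the other two steps.

This paper keeps the outline of [2, 3, 4] and removes most of that work.

- We compare the minimizer $(\hat L,\hat C)$ with $(\bar L^d,\hat C)$, instead of the true pair $(\bar L^d,\bar C^d)$. The sparse part then disappears from both RSC and the spectral bound.
- We prove RSC by one scalar Chernoff bound and rounding.
- We control both the mean and the variance of the sampled noise by the same Gaussian norm estimate.

The only results quoted are that estimate and the matrix Bernstein inequality.

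The unrestricted statement in [1] is false. It can fail when the sparse variable is able to fit the whole sample, and when the drift accumulates over a long window. We prove the bound in full generality with one correction term for each effect, and we show that neither term can be deleted.

Several ingredients are borrowed. Nets of low-rank matrices are used in [7], and discretized factors are used for LRMC in [8]. The lower-tail estimate is that of Maurer [9]. McRae [10] combines a lower-tail estimate with a net for rank-one measurements. Homogeneous forms of RSC, obtained by peeling, appear in [3, 11]. Testing optimality one block at a time is a familiar device in convex low-rank plus sparse estimation; see [5]. Our spectral bound is a shortened and corrected version of the argument in [1, 2].

Section 2 describes the model, Section 3 states the results, and Section 4 concludes. Appendices A–E contain the proof, Appendix F the counterexamples, and Appendix G the two quoted inequalities.

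## 2 Model and Estimator

For $t=1,\dots,d$, the actual data form the $n_1\times n_2$ matrix $\bar L^t=\bar U(\bar V^t)^T$. Here $\bar U\in\mathbb R^{n_1\times r}$, $\bar V^t\in\mathbb R^{n_2\times r}$, and

$$\bar V^t=\bar V^{t-1}+\epsilon^t,\qquad t=2,\dots,d. \tag{1}$$

We write $A(a)$ for the entry of a matrix $A$ at position $a$. At time $t$, positions $a_{t1},\dots,a_{tm_0}$ are drawn uniformly with replacement, and we observe

$$y^t_i=(\bar L^t+\bar C^t+Z^t)(a_{ti}), \tag{2}$$

where $\bar C^t$ is the corruption and $Z^t$ is the noise. Given nonnegative weights $\omega_t$ with sum one, the estimator of [1] is any

$$(\hat L,\hat C)\in\arg\min_{(L,C)}\ \frac12\sum_{t=1}^d\omega_t\sum_{i=1}^{m_0}\big((L+C)(a_{ti})-y^t_i\big)^2 \tag{3}$$

subject to

$$\operatorname{rank}(L)\le r,\qquad \|L\|_\infty\le\alpha,\qquad |\operatorname{supp}C|\le s,\qquad \|C\|_\infty\le\alpha.$$

Here $\|\cdot\|_\infty$ is the largest absolute entry. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$.

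## 3 Results: Theoretical

### 3.1 Assumptions

Let $n=n_1+n_2\ge4$, $N=n_1n_2$ and $p=m_0/N$. Let $1\le r\le\min(n_1,n_2)$ and $0\le s\le N$. We assume the following.

- (a) $\bar U$ is fixed and has orthonormal columns. This normalization is stated in [2] and used in [1].
- (b) Each $\bar C^t$ has at most $s$ nonzero entries, and $\|\bar C^t\|_\infty\le\alpha$.
- (c) The entries of the $Z^t$ are $\mathcal N(0,\sigma_1^2)$, those of the $\epsilon^t$ are $\mathcal N(0,\sigma_2^2)$, and all are independent. The sampled positions are independent of each other and of all the matrices.

Ref. [1] also assumes $\|\bar L^t\|_\infty\le\alpha$. Under Gaussian drift this is an event, so we place it in the theorem. We need it only for $t=d$.

### 3.2 Theoretical Recovery Guarantee

Set $w=\sum_t\omega_t^2$, $\omega_{\max}=\max_t\omega_t$, and

$$\sigma_{\rm sum}=\sum_{t=1}^d\omega_t^2\big(\sigma_1^2+(d-t)\sigma_2^2\big),\qquad 
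\sigma_{\rm mean}=w\sigma_1^2+\sigma_2^2\sum_{l=2}^d\Big(\sum_{t<l}\omega_t\Big)^2,$$

$$\sigma_{\max}^2=\max_{t,j}\ \omega_t^2\big(\sigma_1^2+(d-t)\sigma_2^2\|\bar U_{j:}\|_2^2\big).$$

Under the incoherence assumption of [1], $\|\bar U_{j:}\|_2^2\le\mu_0^2r/n_1$, so our $\sigma_{\max}^2$ is at most the corresponding coefficient there. Define

$$T_0=\frac{rN\sigma_{\max}^2\log(dn)\log^2n}{m_0^2},\qquad 
T_1=\frac{\alpha^2\omega_{\max}s\log n}{m_0},\qquad 
T_2=\frac{rn\,\sigma_{\rm mean}}{N}.$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

**Theorem 1** *Under (a)–(c), the following holds with probability at least $1-4n^{-4}-(d+1)e^{-n}$. If $\|\bar L^d\|_\infty\le\alpha$, then every solution of (3) satisfies*

$$\frac{\|\hat L-\bar L^d\|_F^2+\|\hat C-\bar C^d\|_F^2}{N}\lesssim\frac{rn\log n}{m_0}\big(\sigma_{\rm sum}+w\alpha^2\big)+\frac{\alpha^2s}{N}+T_0+T_1+T_2. \tag{4}$$

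To compare this with Theorem 1 of [1], put

$$Q=\frac{r\kappa\log n}{m_0}+\frac{\alpha^2s}{N},\qquad \kappa=n(\sigma_{\rm sum}+\alpha^2)+\alpha^2p^2s.$$

Up to constants, the bound claimed there is at least $Q$, and it is at most $Q\sqrt{\log n}$ when $p\le1$. (In our copy of [1], the display defining $Q_2$ is damaged and Appendix B is missing. We have taken the order of the bound from its coefficients $Q_1$ and $\kappa$ and from its Lemmas 1–3 and 6.) The failure probability allowed in [1] is larger than ours.

The sample-size condition for general weights, given in Lemma 2 and Appendix E of [1], implies

$$m_0\gtrsim\frac{N\sigma_{\max}^2\log n\,\log(dn)}{n(\sigma_{\rm sum}+\alpha^2)}. \tag{5}$$

The simplified condition is $m_0\gtrsim n\log^2n\,\log(2d)/d$ with equal weights, where we write $\log(2d)$ to include $d=1$. It also implies (5), because equal weights give $\sigma_{\max}^2\le2\sigma_{\rm sum}/d$.

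**Corollary 1** *Under (5), the right side of (4) is $O(Q+T_1+T_2)$. It is $O(Q)$, as claimed in [1], if also*

$$\omega_{\max}s\lesssim rn\qquad\text{and}\qquad dp\lesssim\log n. \tag{6}$$

*Proof* We have $w\le1$, and (5) gives $T_0\lesssim Q$. The first condition in (6) gives $T_1\lesssim Q$. The Cauchy–Schwarz inequality gives $\sigma_{\rm mean}\le d\,\sigma_{\rm sum}$, so the second gives $T_2\lesssim Q$. $\square$

Neither condition in (6) can simply be dropped.

**Proposition 1** *There are two sequences of instances with $n_1=n_2=k\to\infty$ and $p\le1$ for which, with probability tending to one, the hypotheses of [1] hold and every solution of (3) behaves as follows.*

1. *In the first, $Q+T_2=O(k^{-1/4})$, but $\|\hat L-\bar L^d\|_F^2/N\ge1/(50\log k)$.*
2. *In the second, $Q+T_1=O(k^{-1}\log k)$, but $\|\hat L-\bar L^d\|_F^2/N=(\tfrac13+o(1))k^{-1/2}$.*

**The role of $s$.** The first condition in (6) covers $s=O(n)$, the case emphasized in [1]. Suppose also that $n_1\asymp n_2$, $p\le1$, $d=O(\log n)$, the weights are equal, and $r,\alpha,\sigma_1,\sigma_2$ are bounded. Under (5), the error is then $O(n\log n/m_0)$, which is the rate stated there. A term analogous to $T_1$, proportional to the fraction of corrupted observations, occurs in [5].

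**The role of $d$.** With equal weights, $w\alpha^2$, $T_1$ and the measurement-noise part of $\sigma_{\rm sum}$ all decrease as $1/d$. The drift part of $T_2$ grows linearly in $d$ and does not depend on $m_0$. It is the bias from averaging a moving matrix.

**The choice of weights.** The first term of (4) depends on the weights through $\sigma_{\rm sum}+w\alpha^2$. Up to constants, this is the quantity minimized in [1]. For long windows, $T_2$ also penalizes the cumulative weight placed on the past.

## 4 Conclusion and Discussion

The recovery guarantee for (3) follows from one comparison, two scalar Chernoff bounds and one application of the matrix Bernstein inequality. The proof also identifies two terms missing from the earlier statement. In our examples, $T_2$ is attained up to a constant and $T_1$ up to logarithmic factors. We do not claim that they are sharp for every choice of parameters. As in [1], the guarantee concerns global minimizers, and it does not cover arbitrary stationary points of an iterative method.

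## Appendix A: Notations

For sequences of matrices $A=(A^t)$ and $B=(B^t)$, let

$$\langle A,B\rangle_\Omega=\frac1{m_0}\sum_{t,i}\omega_tA^t(a_{ti})B^t(a_{ti}),\qquad \|A\|_\Omega^2=\langle A,A\rangle_\Omega.$$

A single matrix is treated as a constant sequence. For a single matrix, put $\|A\|_\Pi=\|A\|_F/\sqrt N$. Both $\|A\|_\Omega$ and $\|A\|_\Pi$ are seminorms bounded by $\|A\|_\infty$.

Let $E_a$ be the matrix with a one at position $a$ and zeros elsewhere. Set

$$\Delta=\hat L-\bar L^d,\qquad R^t=\bar L^t-\bar L^d+Z^t,\qquad S^t=\bar C^t-\hat C,$$

$$J=\sum_{t,i}\omega_tR^t(a_{ti})E_{a_{ti}},\qquad \theta=\frac{wrn\log n}{m_0}.$$

## Appendix B: Proof of Theorem 1

We use three estimates, proved in Appendices C–E.

**Lemma 1** *With probability at least $1-n^{-4}$, every matrix $X$ of rank at most $2r$ satisfies*

$$\|X\|_\Pi^2\le6\|X\|_\Omega^2+33\,\theta\|X\|_\infty^2.$$

**Lemma 2** *With probability at least $1-n^{-4}$, for every feasible $\hat C$,*

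$$\|S\|_\Omega^2\le16\alpha^2s/N+24T_1.$$

**Lemma 3** *With probability at least $1-2n^{-4}-(d+1)e^{-n}$,*

$$\|J\|_2^2\lesssim pn\,\sigma_{\rm sum}\log n+\sigma_{\max}^2\log(dn)\log^2n+p^2n\,\sigma_{\rm mean}.$$

Suppose that all three hold and that $\|\bar L^d\|_\infty\le\alpha$. The constraints on $L$ and $C$ are separate, so $(\bar L^d,\hat C)$ is feasible. Optimality of $(\hat L,\hat C)$ gives $\|\Delta-R-S\|_\Omega^2\le\|R+S\|_\Omega^2$. Expanding, and using $2\langle S,\Delta\rangle_\Omega\le\frac12\|\Delta\|_\Omega^2+2\|S\|_\Omega^2$, we obtain

$$\|\Delta\|_\Omega^2\le4\langle R,\Delta\rangle_\Omega+4\|S\|_\Omega^2. \tag{7}$$

The matrix $\Delta$ has rank at most $2r$, so its nuclear norm is at most $\sqrt{2r}\|\Delta\|_F$. Hence

$$\langle R,\Delta\rangle_\Omega=\frac{\operatorname{tr}(J^T\Delta)}{m_0}\le\frac{\sqrt{2rN}}{m_0}\|J\|_2\|\Delta\|_\Pi.$$

Since $\|\Delta\|_\infty\le2\alpha$, Lemma 1 and (7) yield

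$$\|\Delta\|_\Pi^2\le\frac{24\sqrt{2rN}}{m_0}\|J\|_2\|\Delta\|_\Pi+24\|S\|_\Omega^2+132\alpha^2\theta.$$

An inequality $x^2\le ax+b$ implies $x^2\le a^2+2b$. Therefore

$$\|\Delta\|_\Pi^2\lesssim\frac{rN}{m_0^2}\|J\|_2^2+\|S\|_\Omega^2+\alpha^2\theta. \tag{8}$$

Insert Lemmas 2 and 3, and add the bound $\|\hat C-\bar C^d\|_F^2/N\le4\alpha^2s/N$. This proves (4). $\square$

## Appendix C: Proof of Lemma 1

*Proof* Fix $A\ne0$ and put $\lambda=m_0/(w\|A\|_\infty^2)$. We have $e^{-u}\le1-u+u^2/2$ for $u\ge0$, and $\mathbb E\,A(a_{ti})^4\le\|A\|_\infty^2\|A\|_\Pi^2$. By independence,

$$\mathbb E\,e^{-\lambda\|A\|_\Omega^2}\le\exp\Big(-\lambda\|A\|_\Pi^2+\frac{\lambda^2w}{2m_0}\|A\|_\infty^2\|A\|_\Pi^2\Big)=e^{-\lambda\|A\|_\Pi^2/2}.$$

By Markov's inequality, outside an event of probability at most $n^{-9rn}$,

$$\|A\|_\Pi^2\le2\|A\|_\Omega^2+18\,\theta\|A\|_\infty^2. \tag{9}$$

Consider all products $A=UV^T$ whose factors have $2r$ columns and entries in $n^{-3}\mathbb Z\cap[-1,1]$. There are at most $(2n^3+1)^{2rn}\le n^{8rn}$ of them. Thus (9) holds for all of them with probability at least $1-n^{-rn}\ge1-n^{-4}$.

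Now let $X\neq 0$ have rank at most $2r$. By homogeneity we may take $\|X\|_F=1$, so that $\|X\|_\Pi\ge2/n$. The singular value decomposition writes $X$ as a product of two factors with $2r$ columns and entries in $[-1,1]$. Rounding these entries to the nearest grid points gives one of the products $A$ above, with

$$\|A-X\|_\infty\le2rn^{-3}\le n^{-2}\le\tfrac18\|X\|_\Pi.$$

Consequently,

$$\|A\|_\Pi\ge\tfrac78\|X\|_\Pi,\qquad \|A\|_\Omega^2\le2\|X\|_\Omega^2+\tfrac1{32}\|X\|_\Pi^2,\qquad \|A\|_\infty\le\tfrac98\|X\|_\infty.$$

Substitution in (9) gives $\frac{45}{64}\|X\|_\Pi^2\le4\|X\|_\Omega^2+18\cdot\frac{81}{64}\theta\|X\|_\infty^2$, which implies the claim. $\square$

## Appendix D: Proof of Lemma 2

*Proof* The case $s=0$ is trivial. Otherwise, condition on the $\bar C^t$. For a fixed set $I$ of $s$ positions, let

$$M_I=\sum_{t,i}\frac{\omega_t}{\omega_{\max}}\,\mathbf 1\big[a_{ti}\in I\cup\operatorname{supp}\bar C^t\big].$$

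The summands are independent and lie in $[0,1]$, where $e^u\le1+2u$. Hence

$$\mathbb Ee^{M_I}\le e^{2\mathbb EM_I}\le e^{4ps/\omega_{\max}}.$$

There are at most $n^{2s}$ sets $I$. By Markov's inequality, with probability at least $1-n^{-4s}$, all of them satisfy $M_I\le4ps/\omega_{\max}+6s\log n$. Choose $I\supseteq\operatorname{supp}\hat C$. Then $\|S\|_\Omega^2\le4\alpha^2\omega_{\max}M_I/m_0$, and the claim follows. $\square$

## Appendix E: Proof of Lemma 3

*Proof* Put $\bar R=\sum_t\omega_tR^t$. By (1),

$$R^t=Z^t-\bar U\sum_{l>t}(\epsilon^l)^T,\qquad \bar R=\sum_t\omega_tZ^t-\bar U\sum_{l=2}^d\Big(\sum_{t<l}\omega_t\Big)(\epsilon^l)^T.$$

Each of these $d+1$ matrices has i.i.d. centered Gaussian columns. Since $\bar U\bar U^T\preceq I$, Lemma 4 shows that, with probability at least $1-(d+1)e^{-n}$,

$$\|R^t\|_2^2\le8n\big(\sigma_1^2+(d-t)\sigma_2^2\big)\ \text{ for all }t,\qquad \|\bar R\|_2^2\le8n\,\sigma_{\rm mean}.$$

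Each entry of $\omega_tR^t$ has variance at most $\sigma_{\max}^2$. Outside an event of probability at most $2dN(dn)^{-6}\le n^{-4}$, all these entries are therefore bounded in absolute value by $b=\sigma_{\max}\sqrt{12\log(dn)}$.

Condition on matrices $R^t$ with these properties. The summands $X_{ti}=\omega_tR^t(a_{ti})E_{a_{ti}}$ of $J$ are independent, their means add up to $p\bar R$, and $\|X_{ti}-\mathbb EX_{ti}\|_2\le2b$.

The matrices $\mathbb E(X_{ti}X_{ti}^T)$ and $\mathbb E(X_{ti}^TX_{ti})$ are diagonal. Their diagonal entries are $\omega_t^2/N$ times the squared row and column norms of $R^t$, and so are at most $\omega_t^2\|R^t\|_2^2/N$. Centering decreases both matrices in the semidefinite order. Lemma 5 thus applies with $B=2b$ and $v=8pn\,\sigma_{\rm sum}$. With conditional probability at least $1-n^{-4}$,

$$\|J\|_2\le p\|\bar R\|_2+\sqrt{20v\log n}+14b\log n.$$

Squaring completes the proof. $\square$

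## Appendix F: Proof of Proposition 1

This appendix is not needed for Theorem 1. In both examples, $k$ runs through fourth powers, $r=\alpha=1$, $\bar U=\mathbf 1/\sqrt k$ and $\bar L^1=\frac12\mathbf 1\mathbf 1^T$. Both have $m_0\ge k^{7/4}$ and $d\le\sqrt k$, so the sample-size conditions of [1] hold for large $k$. "With high probability" means with probability tending to one.

**Many corruptions.** Take $d=1$, $m_0=s=k^{7/4}$ and $\sigma_1^2=1/(24\log k)$. Let $\bar C^1$ be the indicator of a uniformly random set of $s$ positions, independent of everything else. Then $Q+T_2=O(k^{-1/4})$.

With probability at least $1-2/k$, we have $\|Z^1\|_\infty\le\frac12$, so all observations lie in $[0,2]$. Choose $L=\mathbf 1\mathbf 1^T$. Let $C$ equal the observed value minus one at observed positions, and zero elsewhere. This pair is feasible and has objective zero. Hence every minimizer fits all observations exactly. Since $\hat C(a)\le1$, it follows that $\hat L\ge\frac12+\sigma_1$ on

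$$I=\{a:\ a\text{ is observed},\ \bar C^1(a)=1,\ Z^1(a)\ge\sigma_1\}.$$

We have $\mathbb E|I|\sim\mathbb P(\mathcal N(0,1)\ge1)\,k^{3/2}$, and the events $\{a\in I\}$ are pairwise nonpositively correlated. By Chebyshev's inequality, $|I|\ge k^{3/2}/10$ with high probability. Given its size, $I$ is uniformly distributed. It therefore lies in a fixed set of at most $N/2$ positions with conditional probability at most $2^{-|I|}$.

Write $\hat L=uv^T$ with $u,v\in[-1,1]^k$, and round the factors to $k^{-1}\mathbb Z$. This gives one of at most $(2k+1)^{2k}$ matrices $A$, with $\|A-\hat L\|_\infty\le1/k$. The set

$$H_A=\{a:A(a)\ge\tfrac12+\sigma_1-1/k\}$$

contains $I$. Since $(2k+1)^{2k}2^{-k^{3/2}/10}\to0$, with high probability every such set containing $I$ has more than $N/2$ elements. Thus, for large $k$, every minimizer satisfies

$$\|\hat L-\bar L^1\|_\Pi^2\ge\tfrac12(\sigma_1-2/k)^2\ge\frac1{50\log k}.$$

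By averaging, the same holds for some deterministic choice of $\bar C^1$.

The corresponding gap in [1] is in its Appendix D. McDiarmid's inequality is applied there as if $\hat C$ did not depend on the sample.

**A long window.** Take $s=0$, $d=\sqrt k$, $\omega_t=1/d$, $m_0=k^2$, $\sigma_2=1$ and any $\sigma_1\in[0,1]$. Then $T_1=0$ and $Q=O(k^{-1}\log k)$.

The entries of $\bar L^t-\bar L^1$ have variance at most $k^{-1/2}$. With high probability, all entries of all $\bar L^t$ therefore lie in $[\frac14,\frac34]$. These matrices are then bounded by $\alpha$ and incoherent with $\mu_0=3$. Their average $L^*=\frac1d\sum_t\bar L^t$ has rank one and is feasible.

Repeat Appendices B and E with $L^*$ in place of $\bar L^d$. The residuals become

$$R^t=Z^t+\bar U\sum_{l=2}^dc_{tl}(\epsilon^l)^T,\qquad c_{tl}=\mathbf 1[l\le t]-\frac{d-l+1}{d}\in[-1,1].$$

Their column covariances are at most $dI$, and $\bar R=\frac1d\sum_tZ^t$. Lemma 3 therefore holds with $\sigma_{\rm sum}$, $\sigma_{\max}^2$ and $\sigma_{\rm mean}$ all replaced by one. Inequality (8) gives $\|\hat L-L^*\|_\Pi^2=O(k^{-1}\log k)$ with high probability.

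On the other hand, the law of large numbers gives, with high probability,

$$\|\bar L^d-L^*\|_\Pi^2=\frac1{k^2}\Big\|\sum_{l=2}^d\frac{l-1}{d}\,\epsilon^l\Big\|_2^2=(1+o(1))\frac{d}{3k}.$$

The triangle inequality proves the second claim. $\square$

The corresponding gap in [1] is in its Appendix E. The weighted sum of the residuals is bounded there as if they were independent over time, although they share the increments $\epsilon^l$. With $\sigma_1=0$, this example also contradicts Theorem 3.8 of [2] when $d$ is unrestricted.

## Appendix G: Auxiliary Lemmas

**Lemma 4** (Gaussian norm bound) *Let $G\in\mathbb R^{n_1\times n_2}$ have i.i.d. $\mathcal N(0,\Sigma)$ columns with $\Sigma\preceq\tau^2I$. Then $\mathbb P(\|G\|_2^2>8n\tau^2)\le e^{-n}$.*

For a matrix $G_0$ with i.i.d. standard Gaussian entries, Theorem II.13 of [12] gives

$$\mathbb P\big(\|G_0\|_2>\sqrt{n_1}+\sqrt{n_2}+u\big)\le e^{-u^2/2}.$$

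The lemma follows by writing $G=\Sigma^{1/2}G_0$ in distribution and taking $u=\sqrt{2n}$.

**Lemma 5** (Matrix Bernstein inequality, Theorem 1.6 of [13]) *Let $Y_j$ be finitely many independent, centered $n_1\times n_2$ random matrices with $\|Y_j\|_2\le B$. Suppose that $\|\sum_j\mathbb E(Y_jY_j^T)\|_2$ and $\|\sum_j\mathbb E(Y_j^TY_j)\|_2$ are at most $v$. Then, for $u>0$,*

$$\mathbb P\Big(\Big\|\sum_jY_j\Big\|_2\ge u\Big)\le n\exp\Big(-\frac{u^2/2}{v+Bu/3}\Big).$$

For $u=\sqrt{20v\log n}+7B\log n$, the right side is at most $n^{-4}$.
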